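# CONSISTENT FAILURE OF THE POINTWISE MULTIPLIER RULE UNDER TOTAL MEASURABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wagner and Stone proved a pointwise multiplier rule for maximizing $\int_X e(x,q(x))\,d\mu$ under a constraint on $\int_X q\,d\mu$. Their hypotheses include measurability of the concave envelope of $e$ and semicontinuity of $e(x,\cdot)$ at certain points. We ask whether further measurability can replace the semicontinuity. When each $e(x,\cdot)$ is of Baire class one, measurability of countably many explicit functions lets one pass from the functional rule to the pointwise rule. For Baire class two, relative to an inaccessible cardinal, it is consistent with ZFC that an optimal allocation violates the pointwise rule although every subset of a Euclidean space definable from $e$, reals and ordinals is Lebesgue measurable.

In [10], Wagner and Stone replace the Borel hypotheses of [9] by *coverability*. This requires that the concave envelope $m(x,\cdot)$ of $e(x,\cdot)$ exist and be jointly measurable, and it has two further parts, numbered there (iii) and (iv). Part (iii) says that $e=m$ at the extremizing points of $m(x,\cdot)$, i.e., the points interior to no interval on which $m(x,\cdot)$ is affine. Part (iv) says that every admissible value lies between extremizing points. Remark 7 of [10] shows that neither part can be dropped. Its examples are built from a nonmeasurable subset of $X$, so a stronger measurability hypothesis would exclude them. We determine the Baire classes of $e(x,\cdot)$ for which such a hypothesis can provably take the place of (iii) and (iv). Theorem 2 gives a sufficient hypothesis for class one. Our main result, Theorem 11, gives a consistent counterexample of class two, relative to an inaccessible cardinal, from which no nonmeasurable set can be defined. Corollary 12 places it in a model without the axiom of choice in which all sets are measurable. Remark 13 concerns sharpness, and Remark 14 discusses earlier work.

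Let $\mu$ be a complete measure on a set $X$. We assume that it has *finite substance*: each measurable set of positive measure contains one of finite positive measure. Let $Y(x)$ be a nonempty real interval for each $x\in X$, let $\Omega=\{(x,y):y\in Y(x)\}$, and let $e:\Omega\to\mathbb R$. Denote by $\Phi$ the set of $q$ such that $q(x)\in Y(x)$ for all $x$, and both $q$ and $e(\cdot,q(\cdot))$ are measurable with finite integrals. Put

$$E(q)=\int_X e(x,q(x))\,d\mu,\qquad C(q)=\int_X q\,d\mu,\qquad l_\lambda(x,y)=e(x,y)-\lambda y .$$

A function $q^*\in\Phi$ is *strongly optimal* if it maximizes $E(q)$ subject to $C(q)\le C(q^*)$. The pair $(q^*,\lambda)$ satisfies the *functional multiplier rule* if $q^*$ maximizes $E-\lambda C$ over $\Phi$. It satisfies the *pointwise multiplier rule* if $q^*(x)$ maximizes $l_\lambda(x,\cdot)$ over $Y(x)$ for almost every $x$. The concave envelope is the least continuous concave majorant. A function is of Baire class one if it is a pointwise limit of a sequence of continuous functions, and of class two if it is a pointwise limit of a sequence of functions of class one. We write $\omega$ for the nonnegative integers.

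**Definition 1.** Let $X=[0,1]$ and let $\mu$ be Lebesgue measure. We call $e$ *totally measurable* if every subset of every $\mathbb R^n$ that is definable in set theory from $e$ and finitely many reals and ordinals is Lebesgue measurable.

This condition implies measurability of $e$, of its concave envelope when that exists, and of $\sup_y l_\lambda(\cdot,y)$. Since a Borel function is coded by a real, it also implies that $e(\cdot,q(\cdot))$ is measurable whenever $q$ is. It applies equally to the functions obtained from $e$ by repeated suprema, infima, limits and integrations. In particular it implies the measurability hypothesis of the following theorem, in which $X$ is again arbitrary.

**THEOREM 2.** *Suppose that $q^*\in\Phi$, $\lambda\in\mathbb R$, and each $e(x,\cdot)$ is of Baire class one. For rational $\beta$ and $r$, let*

$$s_{\beta,r}(x)=\inf\{y\in Y(x):y>r\text{ and }l_\lambda(x,y)>\beta\}$$

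*if this infimum belongs to $Y(x)$, and let $s_{\beta,r}(x)=q^*(x)$ otherwise. Suppose that all the functions $s_{\beta,r}$ and $e(\cdot,s_{\beta,r}(\cdot))$ are measurable. Then $(q^*,\lambda)$ satisfies the functional multiplier rule if and only if it satisfies the pointwise multiplier rule.*

*Proof.* The pointwise rule gives the functional rule by integration. Assume the functional rule, and let

$$B_{\beta,r}=\{x:l_\lambda(x,s_{\beta,r}(x))>l_\lambda(x,q^*(x))\}.$$

If this measurable set were not null, it would have a subset of finite positive measure on which $s_{\beta,r}$ and $e(\cdot,s_{\beta,r}(\cdot))$ are bounded. Replacing $q^*$ by $s_{\beta,r}$ on that subset would increase $E-\lambda C$. Thus every $B_{\beta,r}$ is null.

Suppose that $q^*(x)$ does not maximize $h=l_\lambda(x,\cdot)$. Choose a rational $\beta$ with $h(q^*(x))<\beta<\sup h$, and let $F$ be the closure of $\{h>\beta\}$ in $Y(x)$. By Baire's theorem [3, §24], the restriction of $h$ to $F$ has a point of continuity $y_0$. Then $h(y_0)\ge\beta$, so $h>h(q^*(x))$ on $F\cap(y_0-\delta,y_0]$ for some $\delta>0$. Choose a rational $r\in(y_0-\delta,y_0)$, with $r\in Y(x)$ unless $y_0=\min Y(x)$. The infimum defining $s_{\beta,r}(x)$ then belongs to $F\cap[r,y_0]$. Hence $x\in B_{\beta,r}$, which proves the theorem. ∎

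In the counterexample, $e(x,\cdot)$ will be the indicator of a class of an equivalence relation, which we now construct.

Fix a symbol $*$, called *blank*. Define finite sets recursively by

$$S_n=\prod_{i<n}A_i,\qquad A_n=\{*\}\cup S_n\qquad(n\in\omega),$$

where $S_0$ consists of the empty string and $*$ is not a string. Thus a nonblank entry in position $n$ is itself a string of length $n$, and $|A_n|\ge3$ for $n\ge1$. The space $K=\prod_n A_n$ is homeomorphic to the Cantor set. Let $Z$ be the set of points of $K$ with infinitely many nonblank entries. Its complement is countable and dense, so $Z$ is homeomorphic to the irrationals. For $c\in K$, write $c|k\in S_k$ for the string of its first $k$ entries.

Say that the ordered pair $(c,d)$ is *linked at $n$* if either $d(n)=c(n)$, or there is $k<n$ such that

$$c(k)=d|k\quad\text{and}\quad c(i)=*\ \text{ for }k<i\le n .$$

One may think of a nonblank entry of $c$ as an address. The sequence $d$ must copy $c$, except that it may overwrite a run of blanks addressed to it. The condition involves only positions up to $n$, so it applies to finite strings as well. Write $c\to d$ if $(c,d)$ is linked at all but finitely many positions. Let $\sim$ be the equivalence relation on $Z$ generated by the restriction of $\to$ to $Z$, and let $[c]$ be the class of $c$.

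**LEMMA 3.** *Let $c_0,\dots,c_\nu\in K$ and $n_0<n_1$. Suppose that:*

(i) *the strings $c_j|n_0$ are distinct;*

(ii) *each $c_j$ has a nonblank entry in some position in $[n_0,n_1)$;*

(iii) *for each $j<\nu$, one of the pairs $(c_j,c_{j+1})$ and $(c_{j+1},c_j)$ is linked at every $n\ge n_0$.*

*Then $c_0(n)=c_\nu(n)$ whenever $n\ge n_1$ and both entries are nonblank. Moreover, if $c_0,c_\nu\in Z$, then every $c_j\in Z$.*

*Proof.* Fix $n\ge n_1$. Let $k_j$ be the last position $k\le n$ with $c_j(k)\ne*$, and let $w_j=c_j(k_j)$. By (ii), $k_j\ge n_0$. For $|i-j|=1$ we claim that

$$k_i=k_j\ \Rightarrow\ w_i=w_j,\qquad\qquad k_i<k_j\ \Rightarrow\ w_i=c_j|k_i. \tag{1}$$

Order the two points as a pair $(c,d)$ linked from $n_0$ on, and call the corresponding positions $k_c$ and $k_d$. From $n_0$ on, $d$ copies each nonblank entry of $c$. Hence $k_d\ge k_c$, and the entries agree if $k_d=k_c$. If $k_d>k_c$, then $d(k_d)\ne *=c(k_d)$. The second alternative in the definition of linking therefore holds at $k_d$, necessarily with $k=k_c$. This proves (1).

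Suppose that $k=\min_j k_j$ is smaller than both $k_0$ and $k_\nu$. Take a maximal interval $[i,j]$ of indices at which the minimum is attained. Then $0<i\le j<\nu$, and (1) gives

$$c_{i-1}|k=w_i=\dots=w_j=c_{j+1}|k,$$

contrary to (i). Therefore $k_j\ge\min(k_0,k_\nu)$ for all $j$. If $k_0=k_\nu=n$, all the $k_j$ equal $n$, and (1) gives the first assertion. Letting $n\to\infty$ in the inequality gives the second. ∎

**LEMMA 4.** *The relation $\sim$ is the intersection of $Z\times Z$ with a $\sigma$-compact subset of $K\times K$. Each class $[c]$ is dense in $K$ and is contained in the meager set*

$$\{d\in K:\ d(n)\in\{*,c(n)\}\text{ for all but finitely many }n\text{ with }c(n)\ne*\}. \tag{2}$$

*Proof.* For fixed $\nu,n_0,n_1$, the tuples satisfying the hypotheses of Lemma 3 form a compact set. As $\nu,n_0,n_1$ vary, the pairs $(c_0,c_\nu)$ therefore form a $\sigma$-compact set $D$. If $c\sim d$, a shortest path joining them has distinct vertices in $Z$, so $(c,d)\in D$. Conversely, if $(c,d)\in D\cap(Z\times Z)$, the second assertion of Lemma 3 gives $c\sim d$.

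The first assertion of Lemma 3 places $[c]$ in the set (2). This set is meager because $c\in Z$ and $|A_n|\ge3$ for $n\ge1$. Finally, $[c]$ contains every finite modification of $c$, so it is dense. ∎

Although the classes are meager, Lemmas 6 and 7 will show that there is much freedom in choosing their representatives. We state them in the model over which the example is constructed.

**Assumption 5.** Through Lemma 10, we work in $W=L[G]$, where $\kappa$ is inaccessible in the constructible universe $L$ and $G$ is generic for the Lévy collapse $\mathrm{Coll}(\omega,{<}\kappa)$.

Call an inner model *small* if it is a generic extension of $L$ by a poset of size less than $\kappa$. Call an element of a small model *small* if it has size less than $\kappa$ in that model. For models $M\subset N$, say that $N$ is *bounded over $M$* if every function $\omega\to\omega$ in $N$ is pointwise dominated by one in $M$. We use the forcing theorem, the product lemma, and the following standard facts ([8]; [2, Chaps. 15 and 26]).

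(S1) The model $L[a]$ is small for each real $a$. Let $N$ be small. A small set in $N$ has only countably many subsets in $N$, as counted in $W$. Thus each condition of a small poset in $N$ belongs to a filter in $W$ generic over $N$. The resulting extensions of $N$ are small, and every real belongs to one of them.

(S2) For every formula $\psi$ there is a formula $\psi^*$ such that, for small $N$ and $z\in N$, $\psi(z)$ holds in $W$ if and only if $\psi^*(z,\kappa)$ holds in $N$.

(S3) In $W$, every subset of $\mathbb R^n$ definable from reals and ordinals is Lebesgue measurable.

(S4) For each real $a$, almost every $z\in\mathbb R^n$ is random over $L[a]$. For each such $z$, the model $L[a,z]$ is bounded over $L[a]$.

The forcing theorem gives the following consequence of (S2).

(S5) Let $N$ be small, let $H$ be generic over $N$ for a small poset, and let $\tau\in N$ be a name. If $\psi(\tau[H])$ holds in $W$, there is $v\in H$ such that $\psi(\tau[H'])$ holds in $W$ for every filter $H'\in W$ that contains $v$ and is generic over $N$.

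A point of $K^n$ is *Cohen over $N$* if it lies in every dense open set coded in $N$. A family $(c_j)_{j\in J}$ in $K$ is *finitely generic over $N$* if $(c_{j_1},\dots,c_{j_n})$ is Cohen over $N$ whenever the indices are distinct. Its members then belong to $Z$.

An *array of length $n$* on $J$ is a map $t$ from a nonempty finite subset of $J$ into $S_n$. An array $t'$ extends $t$ if its domain contains that of $t$ and $t'_j$ extends $t_j$ for each $j\in\operatorname{dom}t$. The arrays form a poset $\mathbb C(J)$, dense in the finite support product of Cohen forcing. A family in $K$ is *generic over $N$* if it comes from a filter on $\mathbb C(J)$ generic over $N$. If $t$ has length $n$, let $t^+$ be its extension of length $n+1$, with the same domain, given by $t^+_j(n)=t_j$.

**LEMMA 6.** *Let $M\subset N$ be small models, with $N$ bounded over $M$, and let $J\in N$ be small and nonempty. If $(c_j)_{j\in J}$ is finitely generic over $M$, there is a family $(d_j)_{j\in J}$, generic over $N$, such that $d_j\sim c_j$ for all $j$.*

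*Proof.* Let $t$ be an array with domain $J_0$ and length $n$, and let $D\in N$ be dense and open in $\mathbb C(J)$. We shall find a longer extension $t'\in D$ of $t$ such that, for $j\in J_0$, the pair $(c_j,t'_j)$ is linked at every new position. This suffices. Indeed, starting with any array, apply this step in turn to the countably many such $D$. The arrays obtained determine a generic family $(d_j)$, and $c_j\to d_j$ for each $j$.

For an array $w$ with domain $J_0$, let $h(w)$ be the least length of an extension of $w^+$ in $D$. After identifying $J_0$ with an integer, we may code these arrays by integers. Since $h\in N$, there is $\bar h\in M$ with $h\le\bar h$.

For $y\in K^{J_0}$ and $k\ge n$, let $w(y,k)$ be the array of length $k$ whose $j$th string is $t_j$ followed by $y_j(n),\dots,y_j(k-1)$. Let $O$ be the set of $y$ such that for some $k\ge n$, with $w=w(y,k)$,

$$y_j(k)=w_j\quad\text{and}\quad y_j(i)=*\quad\text{for all }j\in J_0\text{ and }k<i<\bar h(w).$$

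The set $O$ is open and coded in $M$. It is dense because $w(y,k)$ depends only on positions before $k$. Hence $(c_j)_{j\in J_0}\in O$.

Take the corresponding $k$ and $w$, and extend $w^+$ to some $t'\in D$ of length $h(w)$. For $j\in J_0$, the string $t'_j$ agrees with $c_j$ in positions $n,\dots,k$. In its later positions $c_j$ is blank, and $c_j(k)=w_j=t'_j|k$. Thus the pair is linked at every new position. ∎

**LEMMA 7.** *Let $N$ be a small model, let $I\in N$ be small and nonempty, and let $s^0,s^1\in\mathbb C(I)$. Some small model $N^*\supset N$ contains families $u^0$ and $u^1$, indexed by $I$, such that:*

(i) *for $\epsilon=0,1$, the family $u^\epsilon$ extends $s^\epsilon$ and is generic over $N$;*

(ii) *$u^0_i\sim u^1_i$ for all $i\in I$;*

(iii) *every real in $N[u^0]\cap N[u^1]$ belongs to $N$.*

*Proof.* Let $\mathbb Q$ be the poset of pairs $(s,t)$ of arrays on $I$ with a common domain and length. A pair $(s',t')$ extends $(s,t)$ if it does so in each coordinate and, for $i\in\operatorname{dom}s$, the pair $(s'_i,t'_i)$ is linked at every new position. There are two useful ways to extend $(s,t)$.

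(a) If $s'$ extends $s$, then some pair $(s',t')$ extends $(s,t)$. Append to each $t_i$ the new entries of $s'_i$, and put $t'_i=s'_i$ at new indices.

(b) If $t'$ extends $t^+$, then some pair $(s',t')$ extends $(s,t)$, where $s'$ depends on $t'$ only through its domain and length. Append to each $s_i$ the single entry $t_i$ and then blanks, and use blank strings at new indices.

Extend $s^0$ and $s^1$ to a common domain and length. Take a filter on $\mathbb Q$, generic over $N$, containing the resulting pair. Let $N^*$ be the extension and let $u^0,u^1$ be the families given by the two coordinates. Assertion (i) follows from (a) and (b). Also $u^0_i\to u^1_i$, which gives (ii).

For (iii), let $\sigma,\tau\in N$ be $\mathbb C(I)$-names for subsets of $\omega$. We claim that densely many pairs $(s,t)$ have one of two properties: either $t$ decides "$n\in\tau$" for all $n$, or for some $n$ the arrays $s$ and $t$ decide "$n\in\sigma$" and "$n\in\tau$", respectively, with opposite truth values.

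Start with any $(s,t)$. If $t^+$ decides all of $\tau$, apply (b). Otherwise, $t^+$ has extensions $t'$ and $t''$, of a common domain and length, that decide some statement "$n\in\tau$" oppositely. By (b), there is one $s'$ for which both $(s',t')$ and $(s',t'')$ extend $(s,t)$. Extend $s'$ to $s''$ deciding "$n\in\sigma$". Choose the one of $t',t''$ that gives the opposite truth value, and apply (a) to that pair and $s''$. This proves the claim.

Consequently, either $\tau[u^1]\in N$ or $\sigma[u^0]\ne\tau[u^1]$. ∎

The next lemma records two familiar properties of product forcing.

**LEMMA 8.** *Let $N_0,N_1\subset N^*$ be small models, let $\mathbb B_\epsilon\in N_\epsilon$ be small posets, and let $H_0\times H_1$ be generic over $N^*$ for $\mathbb B_0\times\mathbb B_1$. Then:*

(i) *every real in $N_0[H_0]\cap N_1[H_1]$ belongs to $N_0\cap N_1$;*

(ii) *a point of $K^n$ that belongs to $N_0[H_0]$ and is Cohen over $N_0$ is Cohen over $N_1[H_1]$, and likewise with the indices exchanged.*

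*Proof.* Suppose that $\sigma[H_0]=\tau[H_1]\subset\omega$, where $\sigma\in N_0$ and $\tau\in N_1$. Some $(v_0,v_1)\in H_0\times H_1$ forces this equality over $N^*$. If $v_0$ did not decide "$n\in\sigma$", we could extend $v_1$ to decide "$n\in\tau$" and then extend $v_0$ to disagree. So $\sigma[H_0]\in N_0$, and (i) follows by symmetry.

For (ii), let $\dot y\in N_0$ name the point, and let $v\in H_0$ force over $N_0$ that $\dot y$ is Cohen over $N_0$. For $v'\le v$, remove from $K^n$ all basic clopen sets that $v'$ forces $\dot y$ to avoid. The remaining closed set $F$ is coded in $N_0$, and $v'$ forces $\dot y\in F$. Hence $F$ has nonempty interior. If $O$ is a dense open set coded in $N^*[H_1]$, then $F\cap O$ contains a nonempty basic clopen set, and some extension of $v'$ forces $\dot y$ into that set. Since $H_0$ is generic over $N^*[H_1]$, it follows that $\dot y[H_0]\in O$. ∎

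Now let $X=[0,1]$. We define a forcing $\mathbb P$ that assigns a class to each $x\in X$. A condition is a pair $(f,a)$, where $a$ is a real, $f$ maps a countable subset of $X$ into $Z$, and $L[a]$ contains an enumeration of $f$. Put $(f',a')\le(f,a)$ if

$$f\subset f',\qquad a\in L[a'],\qquad f'\setminus f\text{ is finitely generic over }L[a].$$

Here a function is regarded as a family indexed by its domain. For a filter $\Gamma$ on $\mathbb P$ generic over $W$, let $f_\Gamma$ be the union of its first coordinates, and put

$$R=\{(x,c):c\sim f_\Gamma(x)\}.$$

Let $\dot R$ be the canonical name for $R$. Both $\mathbb P$ and $\dot R$ are definable in $W$ without parameters. The representatives $f_\Gamma(x)$ will not be part of the example.

**LEMMA 9.** (i) *The relation $\le$ is transitive, and each decreasing sequence has a lower bound. In particular, $\mathbb P$ adds no reals.*

(ii) *Every condition has an extension $(f,a)$ such that $\operatorname{dom}f$ contains a prescribed countable subset of $X$ and $L[a]$ contains a prescribed real. In particular, $\operatorname{dom}f_\Gamma=X$.*

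(iii) *Let $(f,a)$ and $(f',a)$ be conditions such that $f$ and $f'$ have the same domain and $f(x)\sim f'(x)$ throughout it. Then they force the same statements about $\dot R$ and elements of $W$.*

*Proof.* Suppose $(f'',a'')\le(f',a')\le(f,a)$. A finite tuple from $f'\setminus f$ is Cohen over $L[a]$ and belongs to $L[a']$. A finite tuple from $f''\setminus f'$ is Cohen over $L[a']$. By the product lemma the combined tuple is Cohen over $L[a]$, which gives transitivity. For a decreasing sequence, take the union of the functions, together with a real coding an enumeration of that union and all the second coordinates. This is a lower bound because finite genericity concerns only finite subfamilies.

For (ii), take the new values from a sequence generic over the model of the given condition, and enlarge its real.

For (iii), the map $(f\cup g,b)\mapsto(f'\cup g,b)$, with $\operatorname{dom}g$ disjoint from $\operatorname{dom}f$, is an isomorphism between the sets of extensions of the two conditions. Corresponding generic filters give the same model and the same set $R$. ∎

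**LEMMA 10.** *Let $p=(f,a)\in\mathbb P$ and $z\in\mathbb R^n$, and suppose that $N=L[a,z]$ is bounded over $L[a]$. Then $p$ decides every statement about $\dot R$ with parameters in $N$.*

*Proof.* Suppose not. Then there are such statements $\varphi_0$ and $\varphi_1=\neg\varphi_0$, and conditions $(f^\epsilon,a^\epsilon)\le p$ forcing $\varphi_\epsilon$, for $\epsilon=0,1$. We shall construct two conditions that contradict Lemma 9(iii).

Let $I=(X\cap N)\setminus\operatorname{dom}f$. This is a small nonempty set in $N$, and it is countable in $W$. Given a family $u=(u_x)_{x\in I}$ generic over $N$, call $(g,b)$ an *$\epsilon$-witness for $u$* if:

(a) the domain of $g$ is disjoint from $N$;

(b) $g$ is finitely generic over $N[u]$;

(c) $(f\cup u\cup g,b)$ is a condition forcing $\varphi_\epsilon$.

This property of $u,g,b$ is expressed in $W$ by a formula with parameters in $N$.

We first show, for each $\epsilon$, that some $u$ has an $\epsilon$-witness. By Lemma 9(ii), we may assume that $\operatorname{dom}f^\epsilon$ is the disjoint union of $\operatorname{dom}f$, $I$, and a countably infinite set $B$ disjoint from $N$. Enumerate $B$, so that $f^\epsilon\setminus f$ becomes a family indexed by the disjoint union of $I$ and $\omega$, a small set in $N$. This family is finitely generic over $L[a]$. Lemma 6 replaces its members by equivalent points forming a generic family over $N$. Let $u$ be the part of the new family indexed by $I$, and let $g$ be the rest, indexed again by $B$. Then (a) holds, and the product lemma gives (b). Choose $b$ so that $L[b]$ contains $a^\epsilon$ and enumerations of $u$ and $g$. The condition $(f^\epsilon,b)$ extends $(f^\epsilon,a^\epsilon)$, so it forces $\varphi_\epsilon$. Lemma 9(iii) now gives (c).

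By (S5), there is an array $s^\epsilon$ such that every family generic over $N$ and extending $s^\epsilon$ has an $\epsilon$-witness. Apply Lemma 7 to $s^0,s^1$ to obtain $u^0,u^1$ and $N^*$, and put $N_\epsilon=N[u^\epsilon]$.

Let $(g,b)$ be an $\epsilon$-witness for $u^\epsilon$. By (S1), some extension of $N_\epsilon$ by a small poset contains $b$. That extension contains $f\cup u^\epsilon\cup g$, and hence $g$. Apply (S5) and restrict the poset below the condition it supplies. We obtain a small poset $\mathbb B_\epsilon\in N_\epsilon$ such that every $\mathbb B_\epsilon$-generic extension of $N_\epsilon$ within $W$ contains an $\epsilon$-witness for $u^\epsilon$. Take $H_0\times H_1$ generic over $N^*$ for $\mathbb B_0\times\mathbb B_1$, and choose such witnesses

$$(g^\epsilon,b^\epsilon)\in N_\epsilon[H_\epsilon].$$

By Lemmas 8(i) and 7(iii), a point common to the domains of $g^0$ and $g^1$ would belong to $N$. So (a) shows that these domains are disjoint. By (b) and Lemma 8(ii), $g^0$ is finitely generic over $L[b^1]$, and $g^1$ is finitely generic over $L[b^0]$. Let $b$ code $b^0,b^1$ and enumerations of $f,u^0,u^1,g^0,g^1$. Then

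$$(f\cup u^\epsilon\cup g^0\cup g^1,\ b)\ \le\ (f\cup u^\epsilon\cup g^\epsilon,\ b^\epsilon)\qquad(\epsilon=0,1).$$

The two conditions on the left force $\varphi_0$ and $\varphi_1$, respectively. They have the same real and the same domain, and their values are equivalent by Lemma 7(ii). This contradicts Lemma 9(iii). ∎

**THEOREM 11.** *Suppose that ZFC with an inaccessible cardinal is consistent. Then the following is consistent with ZFC. For $X=[0,1]$, Lebesgue measure $\mu$, and $Y(x)=[-2,2]$, there is $e:\Omega\to\{0,1\}$ such that:*

(i) *$e$ is totally measurable;*

(ii) *each $e(x,\cdot)$ is the indicator of a $\sigma$-compact null set with a fixed countable set removed, and so is of Baire class two;*

(iii) *for every $x$, the concave envelope of $e(x,\cdot)$ is $m(x,y)=\min\{1,\,2-|y|\}$;*

(iv) *every measurable $q:X\to[-2,2]$ satisfies $e(x,q(x))=0$ almost everywhere, so that $q^*=0$ is strongly optimal and $(q^*,0)$ satisfies the functional multiplier rule;*

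(v) *for every $x$ and $\lambda$, $\ \sup_y l_\lambda(x,y)\ge l_\lambda(x,0)+1$, so that $(q^*,\lambda)$ satisfies the pointwise multiplier rule for no $\lambda$.*

*Proof.* An inaccessible cardinal remains inaccessible in $L$, so we may form $W$ as in Assumption 5. We work in $W[\Gamma]$. By Lemma 9(i), it has the same reals, Borel sets and null Borel sets as $W$. Identify $K$, by a homeomorphism coded in $L$, with the middle-thirds Cantor subset of $[-1,1]$. Thus $\pm1\in K$ and $0\notin K$. Let $e$ be the indicator of $R$.

To prove (i), let

$$A=\{z\in\mathbb R^n:\varphi(R,z,b,\alpha)\},$$

where $b$ is a real and $\alpha$ is a finite sequence of ordinals. Every set considered in Definition 1 has this form. By Lemma 9(ii), there is $p=(f,a)\in\Gamma$ with $b\in L[a]$. The set

$$A'=\{z\in\mathbb R^n:\ p\text{ forces }\varphi(\dot R,z,b,\alpha)\}$$

is definable in $W$ from reals and ordinals, so it is measurable by (S3). If $z$ is random over $L[a]$, then $p$ decides $\varphi(\dot R,z,b,\alpha)$, by (S4) and Lemma 10. For such $z$ we have $z\in A$ if and only if $z\in A'$. Thus $A$ differs from $A'$ by a null set and is measurable.

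By Lemma 4, the set $[c]\cup(K\setminus Z)$ is $\sigma$-compact for each $c\in Z$. It is null because $K$ is null. The indicator of a $\sigma$-compact set is an increasing limit of upper semicontinuous functions, so it is of class two. Subtracting the indicator of the countable set $K\setminus Z$ gives (ii).

Each class is dense in $K$. Hence a continuous concave majorant of $e(x,\cdot)$ is at least $1$ at $\pm1$ and at least $0$ at $\pm2$. It therefore dominates $m(x,\cdot)$, which is itself such a majorant. This proves (iii). Density also supplies points $y$ of both signs with $e(x,y)=1$. Choosing the sign so that $\lambda y\le0$ gives (v), since $l_\lambda(x,0)=0$.

For (iv), we may assume that $q$ is Borel. Choose $(f,a)\in\Gamma$ such that $L[a]$ contains a code for $q$, and let $x\in X$ be random over $L[a]$. Then $x\notin\operatorname{dom}f$, so $f_\Gamma(x)$ is Cohen over $L[a]$. By (S4) and Lemma 6, applied with a single index, there is $d\sim f_\Gamma(x)$ that is Cohen over $L[a,x]$. Suppose that $e(x,q(x))=1$. Then $c=q(x)$ belongs to $Z\cap L[a,x]$, and $d\sim c$. By Lemma 4, $d$ lies in the meager set (2), which is coded in $L[a,x]$. This is impossible, and (iv) follows. ∎

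The example satisfies every requirement of coverability except that $e=m$ at the two extremizing points $\pm1$. The measure is nonatomic, and $C(q^*)=0$ is interior to the range $[-2,2]$ of $C$. Thus, if an inaccessible cardinal is consistent, ZFC does not prove the necessity assertion of Theorem 5 or of Corollary 6 of [10] with total measurability in place of part (iii) of coverability.

In the following, DC is the axiom of dependent choices.

**COROLLARY 12.** *Suppose that ZFC with an inaccessible cardinal is consistent. Then it is consistent with* ZF + DC *that every subset of every $\mathbb R^n$ is Lebesgue measurable and that some $e$ satisfies* (ii)–(v) *of Theorem 11. In the same model there is a family $(R_x)_{x\in[0,1]}$ of classes of an $F_\sigma$ equivalence relation on the irrationals that has no choice function on any set of positive measure.*

*Proof.* Take the inner model $L(\mathbb R,R)$ of $W[\Gamma]$. It satisfies ZF + DC and contains $R$ and all the reals. Each of its elements is definable in $W[\Gamma]$ from $R$, a real and ordinals. By Theorem 11(i), all its subsets of Euclidean spaces are measurable, and the Borel codes witnessing this belong to it. Given $e$, assertions (ii)–(v) can be expressed by quantifying over reals, so they remain true.

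Let $R_x$ be the section of $R$ at $x$, and recall Lemma 4. A choice function on a set of positive measure, extended by zero, would be measurable and would contradict Theorem 11(iv). ∎

*Remark 13.* By Theorem 2, class two cannot be lowered to class one in Theorem 11.

Total measurability cannot replace part (iv) of coverability either, under the same consistency assumption. Take $Y(x)=\mathbb R$ and extend $e(x,\cdot)$ with period $4$. The concave envelope is then the constant $1$. It has no extremizing points, so part (iii) of coverability holds vacuously. Assertions (i), (ii), (iv) and (v) of Theorem 11 persist, with $q$ now real valued.

The inaccessible cardinal is needed. If any totally measurable function exists, all projective sets are measurable. By Shelah's theorem [6], $\omega_1$ is then inaccessible in $L$.

Nor can one obtain an example in ZFC alone by asking only for the most obvious consequences of Definition 1. Rosłanowski and Shelah [5] proved it consistent with ZFC that every function $\mathbb R\to\mathbb R$ is continuous on a set of positive outer measure. Assume this, and let $\Omega=[0,1]\times[-2,2]$ and $q^*\in\Phi$. Suppose that $\sup_y l_\lambda(\cdot,y)$ is measurable, and that $e(\cdot,q(\cdot))$ is measurable for each measurable $q$. If the pointwise rule fails for $(q^*,\lambda)$, it fails throughout a Borel set $B$ of positive measure. For $x\in B$, choose $y(x)$ with $l_\lambda(x,y(x))>l_\lambda(x,q^*(x))$. There is a Borel isomorphism of $B$ with $\mathbb R$ that preserves null sets in both directions. Hence some Borel function $q:X\to[-2,2]$ agrees with $y(\cdot)$ on a nonnull subset of $B$. The set on which $q$ improves on $q^*$ is then measurable and nonnull. The functional rule fails, as in the proof of Theorem 2.

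Thus, relative to an inaccessible cardinal, ZFC does not decide whether the two rules are equivalent for all totally measurable $e$ on this rectangle. We have not determined whether the sets in Theorem 11(ii) can be made countable, $\sigma$-compact, or $G_\delta$.

*Remark 14.* The trapezoidal envelope in Theorem 11 is that of Remark 7 of [10]. Another precedent is von Weizsäcker's observation, recounted in [5], that under the continuum hypothesis some function agrees with each Borel function only on a null set. The indicator of its graph violates the pointwise rule and has measurable compositions. However, the location of its spike is a nonmeasurable function, so the hypothesis of Theorem 2 excludes it. In the positive direction, Zoble [11] shows it consistent that universally measurable relations with nonempty sections admit Borel selections almost everywhere.

In Solovay's model [8], all sets are measurable, and every relation on the reals with nonempty sections has a Borel selection almost everywhere. Corollary 12 separates these two properties for relations whose sections are Borel sets of low rank. We know of no published separation with Borel sections.

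Two ideas in the proof come from earlier work. Preserving measurability by exploiting the difference between Cohen reals and the bounded extensions made by random reals goes back to Shelah [7]; see also [1]. Countably closed forcing over Solovay's model, analyzed by joining conditions from extensions with no new reals in common, is a method of Larson and Zapletal [4]. Lemma 7 plays the role that turbulence has in their work. The additional ingredient here is the relation $\sim$. Its classes are simple and meager by Lemma 4, yet by Lemma 6 a Cohen point has an equivalent point that is Cohen over any given small bounded extension.
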